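# Zeroth-Order Convex Finite-Sum Optimization with Near-Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods for an average of $n$ functions on $\mathbb R^d$ pay for the missing gradients through a polynomial dependence on accuracy or conditioning, or else through costs of order $nd^2$ or $(n+d)^2$. We show that convex sums can be minimized more cheaply. The paper gives: a) an algorithm, ZO-ICP, that minimizes any average of bounded convex functions with $O(d(n+d)\log(1/\epsilon))$ function values, without smoothness or strong convexity; b) lower bounds showing that the randomized minimax complexity for Lipschitz sums is $d\min\{\epsilon^{-2},(n+d)\log(1/\epsilon)\}$, up to a factor $\log^2(2nd)$; and c) an extension to nonconvex sums in which only negative curvature enters the bound polynomially. For smooth convex sums with $n\ge d$, the deterministic complexity is $\Theta(nd\log(1/\epsilon))$, with constants independent of conditioning.

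## 1 Introduction

Many learning problems ask for the minimizer of an average of $n$ losses that can be evaluated but not differentiated. Liu et al. [1] brought stochastic variance reduction to this setting and studied how the gradient estimator affects the number of function queries. Their random-direction estimators are cheap, but leave an error floor in the convergence bound. Their coordinate-wise variant, ZO-SVRG-Coord, removes the floor. With unit mini-batches it spends $\Theta(d(n+d))$ queries per epoch.

Later work reduced the cost for smooth sums, but the bounds grow polynomially with the smoothness constant or the condition number. Without smoothness, two-point sampling needs $O(d/\epsilon^2)$ queries, and a derivative-free cutting-plane method applied to the whole sum needs $\tilde O(nd^2)$. The factor $d^2$ is now known to be necessary for a single convex function [10, 11]. This leaves a basic question: how many function values does it take to minimize a convex finite sum?

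**Contributions** We answer this question up to logarithmic factors in $n$ and $d$. Our method, ZO-ICP, needs only $O(d(n+d))$ queries per halving of the error. This is the budget of one epoch of ZO-SVRG-Coord, and it suffices for arbitrary convex components. For $n\ge d$, the whole problem therefore costs as much as $O(\log(1/\epsilon))$ finite-difference estimates of the full gradient. Equivalently, ZO-ICP uses as many *scalar values*, up to a constant, as the classical cutting-plane method uses *subgradient vectors*.

We complement the algorithm with lower bounds that include the factor $\log(1/\epsilon)$. For $\rho$-weakly convex components, we also find stationary points with $O(d(n+d)\rho\Delta/\epsilon^2)$ queries after a logarithmic number of initial epochs, where $\Delta$ is the initial gap.

## 2 Related work

For $L$-smooth nonconvex sums, recursive estimators improve the bounds of [1] to $O(nd+d\sqrt n\,L\Delta/\epsilon^2)$ [2, 3]. For smooth strongly convex sums with condition number $\kappa$, accelerated ZO methods need $\tilde O(d(n+\sqrt{n\kappa})\log(1/\epsilon))$ queries [4, 5]. For Lipschitz convex sums, the $O(d/\epsilon^2)$ benchmark follows from Shamir [6]; see also [7] and the discussion in [12]. We claim no novelty for the low-accuracy regime in which that benchmark is optimal.

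For one convex function, $\tilde O(d^2)$ values suffice [8, 9]. Nearly matching lower bounds are due to Kerger [10] for deterministic methods and to Zhang et al. [11] for randomized ones. The decomposable method of Dong et al. [13] needs $\tilde O(nd)$ subgradients when each component depends on all variables, which again gives $\tilde O(nd^2)$ values.

Another baseline runs a cutting-plane method on the constraints $f_i(x)\le t_i$ in $\mathbb R^{n+d}$, differentiating one violated constraint per step. It costs $\tilde O((n+d)^2)$ values and is already near-optimal for $n\le d$. Our gain concerns $n\gg d$, the usual regime for variance reduction. There we improve the better of the two high-accuracy baselines by a factor $\min\{n/d,d\}$.

ZO-ICP uses several known ideas. Separate lower models for the components appear in multicut, incremental bundle and MISO methods [14–16]. Centroid queries go back to the center-of-gravity method and Grünbaum's inequality [17], and Gibbs measures are used in annealing [18]. The new step is to show that refreshing a $1/d$ fraction of the models, selected by function values alone, makes as much progress as a full cutting plane.

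## 3 Preliminaries

Consider the problem
$$
\underset{x\in\mathcal X}{\text{minimize}}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$
with optimal value $f^*$. The known convex body $\mathcal X\subset\mathbb R^d$ has diameter at most $D$ and contains the ball of radius $r$ around a point $x^\circ$. A query $(i,x)\in[n]\times\mathcal X$ returns the real number $f_i(x)$. Norms are Euclidean, and $c,C,\epsilon_0$ denote positive universal constants.

### 3.1 Assumptions

**A1:** Each $f_i$ is continuous, and $f_i+\frac\rho2\|\cdot\|^2$ is convex on $\mathcal X$ for a known $\rho\ge0$.

**A2:** The oscillation $\max_{\mathcal X}f_i-\min_{\mathcal X}f_i$ of each component is at most a known $B$.

We take $\rho=0$ until Section 6. To keep all queries inside $\mathcal X$, we work on
$$
\mathcal K=(1-\theta)\mathcal X+\theta x^\circ,\qquad 0<\theta<1 .
$$

### 3.2 ZO gradient estimation

For a convex function $g$, a point $y$ and smoothing parameters $\mu_j>0$, define
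$$
v_j=\frac{g(y+\mu_je_j)-g(y-\mu_je_j)}{2\mu_j},\qquad
\omega_j=\frac{g(y+\mu_je_j)-2g(y)+g(y-\mu_je_j)}{2\mu_j}.
$$
The vector $v$ is the coordinate-wise estimator of [1]. By convexity, every $p\in\partial g(y)$ satisfies $|p_j-v_j|\le\omega_j$. The bias of $v$ can thus be corrected using observed values, and
$$
\ell(u)=g(y)+\langle v,u-y\rangle-D\sum_{j=1}^d\omega_j \tag{2}
$$
always satisfies $\ell\le g$ on $\mathcal X$.

**Proposition 1.** *Let $g$ be convex on $\mathcal X$ with oscillation at most $B$. Let $x\in\mathcal K$, with $g(x)$ known, and let $0<\eta\le B$. An affine $\ell\le g$ with $\ell(x)\ge g(x)-\eta$ can be found:*

*(a) by independent trials of $2d+1$ queries, each of which succeeds recognizably with probability at least $1/2$;*

*(b) deterministically with $2d$ queries, if $g$ is $L$-smooth for some known $L$;*

*(c) deterministically with $O\big(d\log\frac{dDB}{\theta r\eta}\big)$ queries in general.*

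**Proof:** See Appendix A.1. □

The random shift in (a) follows [9]. The separated scales in (c) resemble lexicographic differentiation [19].

## 4 ZO incremental cutting planes (ZO-ICP)

### 4.1 From gradient blending to lower models

SVRG stores a reference gradient and corrects it on a random mini-batch. We instead store a convex piecewise-affine lower model for each component. One value per component tells us which models are most out of date, and only those components receive a gradient estimate.

For later use, we describe the method for
$$
F=h+\frac1n\sum_{i=1}^n g_i. \tag{3}
$$
Here $h$ and all $g_i$ are convex and continuous, $h$ is known, and $F$ and all $g_i$ have oscillation at most $B$. The convex case of (1) is $h=0$ and $g_i=f_i$.

> **Algorithm 1: ZO-ICP$(S)$**
>
> Set $\theta=2^{-S}$, $b=\lceil n/d\rceil$, and $m_i\equiv g_i(x^\circ)-B$ for all $i$.
>
> For each epoch $s=0,\dots,S$, set $\Gamma=2^{-s}B$ and $\tau=\Gamma/d$, and repeat:
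>
> 1. Let $W=h+\frac1n\sum_i m_i$. Let $\pi\propto e^{-W/\tau}$ on $\mathcal K$, and let $x$ be the mean of $\pi$.
> 2. Query every $g_i(x)$, and set $\delta_i=g_i(x)-\mathbb E_\pi m_i$.
> 3. If $\frac1n\sum_i\delta_i<\Gamma$, end the epoch.
> 4. Otherwise, let $\mathcal I$ index the $b$ largest $\delta_i$. For $i\in\mathcal I$, obtain $\ell_i$ from Proposition 1 at $x$ with $\eta=\Gamma/2$, and set $m_i\leftarrow\max\{m_i,\ell_i\}$.
>
> Return the last $x$.

An iteration that reaches Step 4 is called a *cutting iteration*. Step 2 costs $n$ queries, and Step 4 costs about $bd\le n+d$. Note that Step 2 compares $g_i(x)$ with the *average* of $m_i$ rather than with $m_i(x)$. This choice allows a partial update to make progress.

### 4.2 ZO-ICP and convergence analysis

At all times $m_i\le g_i$, so $W\le F$. With $F_{\mathcal K}=\min_{\mathcal K}F$, define the potential
$$
\Lambda=\log\left(\frac1{\operatorname{vol}\mathcal K}\int_{\mathcal K}e^{(F_{\mathcal K}-W(u))/\tau}\,du\right). \tag{4}
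$$

**Proposition 2.** *When the test in Step 3 is passed, $F(x)\le\min_{\mathcal K}W+2\Gamma$. Every cutting iteration decreases $\Lambda$ by at least $1/7$.*

**Proof:** See Appendix A.2. □

**Theorem 1.** *Let $0<\epsilon\le B/2$ and $S=\lceil\log_2(3B/\epsilon)\rceil$. On problem (3), and in particular on (1) under A1 and A2 with $\rho=0$, Algorithm 1 returns an $\epsilon$-minimizer after at most $21d(S+1)$ cutting iterations. Its number of queries is*
$$
O\big(d(n+d)\log(B/\epsilon)\big). \tag{5}
$$
*This bound holds in expectation with estimator (a), and deterministically with estimator (b) for smooth components. With estimator (c), after an affine change of coordinates, it holds deterministically with an extra factor $O(\log(dB/\epsilon))$.*

**Proof:** See Appendix A.3. □

The output is always correct, since randomness affects only the cost. The integrals in Steps 1 and 2 need no queries, and they can be replaced by sampling.

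**Proposition 3.** *Let $h=0$. Increase $S$ by one, and replace the expectations in each iteration by averages over a common fresh sample of $\lceil C(n+d)d^3\log(B/\epsilon)\rceil$ points from $\pi$. Outside an event of probability $0.1$, Theorem 1 remains valid with larger constants in its iteration and query bounds. Given a membership oracle for $\mathcal X$, the method with estimator (a) can be run with $\operatorname{poly}(n,d,\log\frac{BD}{\epsilon r})$ arithmetic operations and membership calls.*

**Proof:** See Appendix A.4. □

## 5 Optimality of ZO-ICP

In this section $\mathcal X$ is the unit ball $\mathbb B$, and the components are convex and $1$-Lipschitz. Thus A2 holds with $B=2$. We begin with deterministic methods.

**Theorem 2.** *Let $nd\ge4$ and $\epsilon\le\epsilon_0$. Every deterministic method needs at least $c\,nd\log(1/\epsilon)$ queries to guarantee error $\epsilon$, even if $\frac16I\preceq\nabla^2f_i\preceq\frac12I$ for all $i$.*

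*Consequently, for $n\ge d$ and any $L\ge1/2$, the deterministic complexity for $L$-smooth components is $\Theta(nd\log(1/\epsilon))$, with constants independent of $L$.*

**Proof:** See Appendix A.5. □

For deterministic methods with $n\ge d$, an arbitrarily ill-conditioned sum is therefore no harder than one with condition number $3$.

For randomized methods, let $Q(n,d,\epsilon)$ be the smallest query budget that guarantees $\mathbb Ef(\hat x)-f^*\le\epsilon$ on every instance.

**Theorem 3.** *For all $n,d\ge1$ and $0<\epsilon\le\epsilon_0$,*
$$
\frac{c\,U}{\log^2(2nd)}\le Q(n,d,\epsilon)\le C\,U,
\qquad U:=d\min\Big\{\frac1{\epsilon^2},\,(n+d)\log\frac1\epsilon\Big\}.
$$

**Proof:** See Appendix A.6. □

The $d^2$ part of the lower bound uses the theorem of [11] as an input. Table 1 summarizes the bounds.

**Table 1.** Query complexity for convex finite sums.

| Method | Components | Queries |
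|---|---|---|
| Two-point sampling [6] | Lipschitz | $O(d/\epsilon^2)$ |
| Accelerated variance reduction [4, 5] | smooth, strongly convex sum | $\tilde O(d(n+\sqrt{n\kappa}))$ |
| Cutting planes on the sum [8, 9] | bounded | $\tilde O(nd^2)$ |
| Cutting planes in $\mathbb R^{n+d}$ | bounded | $\tilde O((n+d)^2)$ |
| **ZO-ICP** | bounded | $O(d(n+d)\log(1/\epsilon))$ |
| **Lower bound** | Lipschitz | $\Omega(U/\log^2(2nd))$ |

## 6 Application to nonconvex optimization

Now let $\rho>0$, and set
$$
F_z(u)=f(u)+\rho\|u-z\|^2,\qquad \operatorname{prox}(z)=\arg\min_{u\in\mathcal X}F_z(u).
$$
Following [20], call $z$ *$\epsilon$-stationary* if $2\rho\|z-\operatorname{prox}(z)\|\le\epsilon$. This quantity is the gradient norm of the Moreau envelope.

We run an inexact proximal-point scheme and keep the models $m_i$ when the center $z$ moves. The logarithmic cost is then paid only once.

**Theorem 4.** *Suppose A1 and A2 hold with $\rho>0$, and $z_0\in\mathcal X$ satisfies $f(z_0)-f^*\le\Delta$. An $\epsilon$-stationary point can be found with*
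$$
O\left(d(n+d)\left[\frac{\rho\Delta}{\epsilon^2}+\log\Big(2+\frac{\rho B+\rho^2D^2}{\epsilon^2}\Big)\right]\right)
$$
*queries in expectation. For smooth components the method is deterministic.*

**Proof:** See Appendix A.7. □

This specializes to the unconstrained smooth setting of [1].

**Corollary 1.** *Let each $f_i$ be $L$-smooth and $\rho$-weakly convex on $\mathbb R^d$, with $0<\rho\le L$. Suppose $\|\nabla f_i(z_0)\|\le G_0$ and $f(z_0)-\inf f\le\Delta$. A deterministic method finds $x$ with $\|\nabla f(x)\|\le2\epsilon$ using*
$$
O\left(d(n+d)\left[\frac{\rho\Delta}{\epsilon^2}+\log\Big(2+\frac{G_0}{\epsilon}+\frac{L\Delta}{\epsilon^2}+\frac L\rho\Big)\right]\right)
$$
*queries.*

**Proof:** See Appendix A.8. □

With unit mini-batches, the bound of [1] for ZO-SVRG-Coord also has order $d(n+d)/\epsilon^2$, but it grows polynomially with $L$. In Corollary 1, $L$ appears only inside the logarithm.

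When $L/\rho\gg(n+d)^2/n$, the leading term also improves on [2, 3] and on the bound $\tilde O(d(n\rho+\sqrt{nL\rho})\Delta/\epsilon^2)$ obtained by applying finite differences to [21]. When $\rho\approx L$, the methods of [2, 3] remain better. We do not claim that the nonconvex bounds are optimal.

## 7 Conclusion

Minimizing a convex sum from function values has two unavoidable costs: about $nd$ queries to learn the slopes of the components, and about $d^2$ to handle one general convex function. ZO-ICP shows that these costs add. Together with two-point sampling, it attains the minimax complexity for Lipschitz convex sums up to a factor $\log^2(2nd)$. Removing this factor, and determining the complexity of weakly convex sums, remain open here.

## A Supplementary material

### A.1 Proof of Proposition 1

The ball of radius $\theta r$ around $x$ lies in $\mathcal X$. Hence all subgradients of $g$ at points within distance $\theta r/2$ of $x$ have norm at most $G=2B/(\theta r)$.

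Put $\sigma=\eta/(8G\sqrt d)$. We always take $\|y-x\|_\infty\le\sigma$ and $\mu_j\le\sigma$, so all queries lie in this smaller ball. For $p\in\partial g(y)$, (2) gives
$$
0\le g(x)-\ell(x)\le g(x)-g(y)-\langle p,x-y\rangle+2D\sum_j\omega_j\le\frac\eta4+2D\sum_j\omega_j. \tag{6}
$$

**(a)** Draw $y$ uniformly from $x+[-\sigma,\sigma]^d$, and take all $\mu_j=\mu=\sigma\eta/(4dDG)$. Fix every coordinate except the $j$th. Let $\varphi(t)$ be the value of $g$ when that coordinate equals $x_j+t$, and set $\Psi(t)=\varphi(t+\mu)-\varphi(t)$. Since $|\Psi|\le G\mu$,
$$
\int_{-\sigma}^{\sigma}[\Psi(t)-\Psi(t-\mu)]\,dt=\int_{\sigma-\mu}^{\sigma}\Psi-\int_{-\sigma-\mu}^{-\sigma}\Psi\le2G\mu^2 .
$$
Thus $\mathbb E\omega_j\le G\mu/(2\sigma)$, and (6) yields $\mathbb E[g(x)-\ell(x)]\le\eta/2$. Markov's inequality gives success with probability at least $1/2$. Success is recognizable because $g(x)$ is known.

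**(b)** Take $y=x$. Then $\omega_j\le L\mu_j/2$, so $\mu_j=\min\{\sigma,\eta/(2dDL)\}$ suffices in (6).

**(c)** For a convex $G$-Lipschitz function $\varphi$ of one variable, let
$$
\omega(t,w)=\frac{\varphi(t+w)-2\varphi(t)+\varphi(t-w)}{2w}\in[0,G].
$$
Direct expansion shows that
$$
\omega(t,w)=\tfrac12\omega(t-\tfrac w2,\tfrac w2)+\omega(t,\tfrac w2)+\tfrac12\omega(t+\tfrac w2,\tfrac w2).
$$
Two further queries therefore locate a subinterval of half the length on which $\omega$ is at most half as large.

Let $\xi=\eta/(8dD)$, $k=\lceil\log_2(G/\xi)\rceil$ and $w_1=\sigma$, and start from $y=x$. For $j=1,\dots,d$, apply $k$ halvings to $t\mapsto g(y+te_j)$ on $[-w_j,w_j]$. Move $y$ to the midpoint of the resulting interval, and set
$$
\mu_j=2^{-k}w_j,\qquad w_{j+1}=\frac{\mu_j\xi}{4G}\le \frac{w_j}2.
$$
Immediately after stage $j$ we have $\omega_j\le\xi$. Later stages move $y$ by at most $2w_{j+1}$, which changes $\omega_j$ by at most $4Gw_{j+1}/\mu_j=\xi$. At the final $y$, (6) is at most $\eta/4+4dD\xi\le\eta$. The total cost is $O(dk)$. □

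### A.2 Proof of Proposition 2

Suppose the test is passed. Jensen's inequality for $h$ and Lemma 2 in Appendix A.9 give
$$
F(x)\le\mathbb E_\pi W+\frac1n\sum_i\delta_i\le\min_{\mathcal K}W+d\tau+\Gamma=\min_{\mathcal K}W+2\Gamma .
$$

Now consider a cutting iteration. With the models taken before the update, define
$$
\phi(u)=\frac1n\sum_{i\in\mathcal I}\big(\ell_i(u)-m_i(u)\big).
$$
This function is concave, and the updated model $W'$ satisfies $W'-W\ge\max\{\phi,0\}$.

Since $\ell_i$ is affine, $\mathbb E_\pi\ell_i=\ell_i(x)\ge g_i(x)-\Gamma/2$. The $b$ largest $\delta_i$ have average at least $\Gamma$. Hence
$$
\mathbb E_\pi\phi\ge\frac1n\sum_{i\in\mathcal I}\Big(\delta_i-\frac\Gamma2\Big)\ge\frac bn\cdot\frac\Gamma2\ge\frac\tau2. \tag{7}
$$
By Lemma 1, $\pi(\phi\ge\tau/2)\ge1/e$. The change in $\Lambda$ is therefore
$$
\log\mathbb E_\pi e^{-(W'-W)/\tau}\le\log\Big(1-\frac{1-e^{-1/2}}e\Big)\le-\frac17. \qquad\square
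$$

### A.3 Proof of Theorem 1

*Initial value.* Initially $m_i\ge g_i-2B$. Thus $W\ge F_{\mathcal K}-2B$ on $\mathcal K$, and $\Lambda\le2d$.

*Change of epoch.* At the end of an epoch, Proposition 2 gives $(F_{\mathcal K}-W)/\tau\le2d$ throughout $\mathcal K$. Halving $\tau$ squares the integrand in (4), so it increases $\Lambda$ by at most $2d$.

*Lower bound.* Let $u^*$ minimize $F$ on $\mathcal K$, and let $t=2^{-s}$. The set $(1-t)u^*+t\mathcal K$ has relative volume $t^d$. On it, $W\le F\le F_{\mathcal K}+tB=F_{\mathcal K}+d\tau$. Throughout epoch $s$, therefore,
$$
\Lambda\ge-d-ds\log2. \tag{8}
$$

By Proposition 2, the number of cutting iterations is at most
$$
7\,(2d+2dS+d+dS\log2)\le21d(S+1).
$$
Convexity gives $F_{\mathcal K}\le\min_{\mathcal X}F+\theta B$. Since $W\le F$, the output satisfies
$$
F(x)\le F_{\mathcal K}+2\cdot2^{-S}B\le\min_{\mathcal X}F+3\cdot2^{-S}B, \tag{9}
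$$
so it is an $\epsilon$-minimizer.

There are $S+1$ non-cutting iterations. The initialization and each iteration use $n$ values, and each cutting iteration also calls Proposition 1 $b$ times. Since $bd\le n+d$, estimators (a) and (b) give (5).

For estimator (c), John's theorem provides coordinates with $D/r\le2d$. Also $\eta\ge\theta B/2$ and $\theta\ge\epsilon/(6B)$. Each call then costs $O(d\log(dB/\epsilon))$. □

### A.4 Proof of Proposition 3

We use two facts about a real log-concave random variable [22]. Its standard deviation is at most $C$ times its mean absolute deviation, and its density is at most the reciprocal of its standard deviation.

Fix an iteration. Let $\bar x$ be the true mean of $\pi$, let $\hat{\mathbb E}$ average over the $N$ samples, and let $x$ be the sample mean. Write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm. Choose an affine piece $\lambda_i$ of $m_i$ that is active at $\bar x$, and put
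$$
\lambda=\frac1n\sum_i\lambda_i,\qquad q_i=\frac{m_i-\lambda_i}n\ge0,\qquad q=\sum_iq_i=W-\lambda .
$$
By Lemma 2, $\mathbb E_\pi q=\mathbb E_\pi W-W(\bar x)\le\Gamma$.

The variable $\lambda-\lambda(\bar x)$ is log-concave, has mean zero, and is at most $W-\min_{\mathcal K}W$. Its mean absolute value is thus at most $2\Gamma$, and its $L^2$ norm is at most $C\Gamma$. Applying Lemma 2 again gives
$$
\sum_i\|q_i\|_\pi^2\le\|q\|_\pi^2\le C\Gamma^2 .
$$
By second-moment bounds, the following hold together, except with probability $C(n+d)d^2/N$:

- $|\hat{\mathbb E}W-\mathbb E_\pi W|\le\Gamma$;
- $\sum_i|\hat{\mathbb E}q_i-\mathbb E_\pi q_i|\le\tau/8$;
- $|a(x)-a(\bar x)|\le\operatorname{sd}_\pi(a)/(1000d)$ for every affine $a$.

The last item uses $\mathbb E\|\operatorname{Cov}(\pi)^{-1/2}(x-\bar x)\|^2=d/N$.

On this event, passing the test implies $F(x)\le\min_{\mathcal K}W+3\Gamma$. In a cutting iteration, the computation in (7) gives $\hat{\mathbb E}\phi\ge\tau/2$. Write $\phi=a-\sum_{i\in\mathcal I}q_i$ with $a$ affine, and let $\varsigma=\operatorname{sd}_\pi(a)$.

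If $\varsigma\le125\Gamma$, then $\mathbb E_\pi\phi\ge\tau/4$, and Lemma 1 gives $\pi(\phi\ge\tau/4)\ge1/e$.

If $\varsigma>125\Gamma$, then Lemma 1 and the density bound give
$$
\pi\big(a\ge a(x)+\varsigma/16\big)\ge\pi\big(a\ge a(\bar x)+\varsigma/8\big)\ge\frac1e-\frac18 .
$$
Also $\pi(q>\varsigma/16)\le16/125$ by Markov's inequality, and $a(x)\ge\hat{\mathbb E}\phi\ge\tau/2$. Hence $\pi(\phi\ge\tau/2)\ge1/10$.

In both cases $\Lambda$ falls by a universal constant. The proof in Appendix A.3 now applies with larger constants and final error $4\cdot2^{-S}B$. A union bound over its $O(d\log(B/\epsilon))$ iterations proves the first claim.

Finally, all model slopes have norm at most $G\sqrt d$, and $\mathcal K$ contains a known ball of radius $r/2$. The algorithms of [22, 23] sample such a log-concave density to total-variation error $\zeta$ with $\operatorname{poly}(d,1/\zeta,\log(D/r),\log(2+GD/\tau))$ operations, membership calls and evaluations of $W$. Choose $\zeta$ to be a small constant divided by the total number of samples. □

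### A.5 Proof of Theorem 2

**Construction.** Fix a smooth radial cutoff $\psi$, with a profile independent of $d$, that equals $1$ for $\|y\|\le1/2$ and $0$ for $\|y\|\ge1$. There is a universal $\alpha\in(0,1/4]$ such that the Hessian of $y\mapsto\alpha\psi(y)\langle a,y\rangle$ has operator norm at most $1/2$ whenever $\|a\|\le1$.

Let $0<\gamma\le1/4$, $r_j=\gamma^{j-1}$, $z_1=0$ and $f_i^{(0)}(x)=\|x\|^2/2$. At level $j$, choose vectors $a_1,\dots,a_n\in\mathbb B$ with average $\bar a$, and set
$$
f_i^{(j)}(x)=f_i^{(j-1)}(x)-\alpha r_j\,\psi\Big(\frac{x-z_j}{r_j}\Big)\langle a_i,x-z_j\rangle,
\qquad z_{j+1}=z_j+\alpha r_j\bar a. \tag{10}
$$
Let $\mathcal B_j$ be the closed ball of radius $r_j$ around $z_j$. Level $j$ changes nothing outside $\mathcal B_j$, and $\mathcal B_{j+1}$ lies within distance $r_j/2$ of $z_j$.

The Hessians of different perturbations are nonzero on disjoint annuli. Therefore
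$$
\tfrac12I\preceq\nabla^2f_i^{(j)}\preceq\tfrac32I .
$$
Since $\nabla f_i^{(j)}(x)=x$ on the unit sphere, each component is $3$-Lipschitz on $\mathbb B$.

By induction, the average satisfies $\nabla f^{(j)}(x)=x-z_{j+1}$ on $\mathcal B_{j+1}$. Thus $f^{(J)}/3$ is an admissible instance with minimizer $z_{J+1}$. Every point outside $\mathcal B_{J+1}$ has error greater than $\gamma^{2J}/12$.

**Adversary.** Take $\gamma=\alpha/3$ and $T=\lfloor nd/4\rfloor$, and consider a deterministic method making $JT$ queries. We maintain that at most $2T$ of its first $jT$ queries on $f^{(j-1)}$ lie in $\mathcal B_j$. This is clear for $j=1$.

Let $V_i$ be the span of the vectors $x-z_j$, over those queries $(i,x)$ among the first $jT$ with $x\in\mathcal B_j$. Let $P_i$ project onto $V_i^\perp$. Since $\sum_i\dim V_i\le nd/2$, the matrix $P=\frac1n\sum_iP_i$ has trace at least $d/2$. Choose a unit vector $v$ with $\|Pv\|\ge1/2$, and take $a_i=\pm P_iv$ with a common sign.

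Either sign preserves the first $jT$ answers. The two candidates for $\mathcal B_{j+1}$ are disjoint, because their centers are at least $\alpha r_j>2r_{j+1}$ apart.

For $j<J$, choose a candidate containing at most $T$ of the first $jT$ queries. This maintains the invariant. For $j=J$, choose a candidate that does not contain the output.

So $JT$ queries are insufficient whenever $\epsilon\le\gamma^{2J}/12$, which proves the lower bound. The matching upper bound is Theorem 1 with estimator (b). □

### A.6 Proof of Theorem 3

**Upper bound.** For convex $1$-Lipschitz losses on a convex subset of $\mathbb B$, the method of [6] has expected average regret $O(\sqrt{d/T})$. It uses two evaluations per loss and an arbitrarily small exploration radius. Apply it to uniformly sampled components on $(1-\epsilon/2)\mathbb B$ and average the iterates. This gives $Q=O(d/\epsilon^2)$.

Alternatively, run Algorithm 1 with estimator (a) and accuracy $\epsilon/2$. It needs at most $N=21d(S+1)b$ successful trials. Abort after $4N$ trials. By Hoeffding's inequality this happens with probability at most $e^{-N/2}\le\epsilon/4$, and the error is then at most $2$. Hence $Q=O(d(n+d)\log(1/\epsilon))$.

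**Step 1: linear sums.** Let $k=\min\{n,\lfloor(7\epsilon)^{-2}\rfloor\}$, and draw $a_1,\dots,a_k$ independently and uniformly from the unit sphere. Use $\lfloor n/k\rfloor$ copies of each function $-\langle a_l,x\rangle$, and set the remaining components to zero. With $A=\sum_la_l$, the error of $\hat x$ is at least $(\|A\|-\langle A,\hat x\rangle)/(2k)$.

Since $\mathbb E\|A\|^2=k$ and $\mathbb E\|A\|^4\le3k^2$, Hölder's inequality gives $\mathbb E\|A\|\ge\sqrt{k/3}$.

Suppose the method makes $T$ queries. Let $V_l$ be the span of the points at which $a_l$ was measured, and let $p_l$ be the projection of $a_l$ onto $V_l$. Given the seed and the transcript, the residuals $a_l-p_l$ are independent and uniform on centered spheres in $V_l^\perp$. Comparing second moments of $A$ gives
$$
\mathbb E\Big\|\sum_lp_l\Big\|^2=\mathbb E\sum_l\|p_l\|^2 .
$$
While $\dim V_l\le d/2$, a query increases $\|p_l\|^2$ by at most $2/d$ in conditional expectation. At most $2T/d$ indices finish with $\dim V_l>d/2$, and each contributes at most $1$. The displayed quantity is therefore at most $4T/d$, and
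$$
\mathbb E\langle A,\hat x\rangle=\mathbb E\Big\langle\sum_lp_l,\hat x\Big\rangle\le\sqrt{4T/d}.
$$
For $T\le kd/64$, the expected error exceeds $1/(7\sqrt k)\ge\epsilon$. Thus
$$
Q\ge c\,d\min\{n,\epsilon^{-2}\}. \tag{11}
$$

**Step 2: repeating the $nd$ cost across scales.** Use construction (10) with $m=nd$ and $\gamma=\alpha/(9m^3)$. We verify the hypothesis of Lemma 3 for $\mathcal R_j=\mathcal B_j$.

Fix the levels before $j$ and a method querying $f^{(j)}$. Temporarily take $a_i=\xi_i/(3\sqrt m)$ with independent standard Gaussian vectors $\xi_i$. Each answer is a linear measurement of one $\xi_i$.

After fewer than $m$ answers, $\sum_i\xi_i$ is conditionally Gaussian. Its covariance is a sum of orthogonal projections, not all zero, so its variance is at least $1$ in some direction. It therefore lies in any given ball of radius $t$ with probability at most $t$.

The next query lies in $\mathcal B_{j+1}$ exactly when $\sum_i\xi_i$ lies in a ball of radius $3n\sqrt m\,\gamma/\alpha$ determined by that query. So the first $m$ queries hit $\mathcal B_{j+1}$ with probability at most $3nm^{3/2}\gamma/\alpha\le1/3$.

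By Markov's inequality, all $a_i$ lie in $\mathbb B$ with probability at least $8/9$. Some admissible choice therefore has hitting probability at most $3/8$. Lemma 3 gives
$$
Q>Jnd/4\qquad\text{whenever }\epsilon<\gamma^{2J}/36. \tag{12}
$$

**Step 3: repeating the $d^2$ cost across scales.** We use the main theorem of [11], rescaled to Lipschitz constant $1$:

> For $d\ge d_0$ and $\epsilon\le\epsilon_0$, a randomized method that returns an $\epsilon$-minimizer with probability at least $1/2$, for every convex $1$-Lipschitz function on $\mathbb B$, needs at least $c\,d\min\{d,\epsilon^{-2}\}/\log d$ exact values.

Taking identical components and applying Markov's inequality yields
$$
Q\ge c\,d\min\{d,\epsilon^{-2}\}/\log d\qquad(d\ge d_0). \tag{13}
$$

To obtain a factor $\log(1/\epsilon)$, we nest such instances. Let $g$ be convex and $1$-Lipschitz on $\mathbb B$ with $g(0)=0$. Extend it to $\mathbb R^d$ by
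$$
\hat g(y)=s\,g(y/s)+2(s-1),\qquad s=\max\{1,\|y\|\}.
$$
The expression $sg(y/s)+2(s-1)$ is jointly convex on $\{s\ge\max(1,\|y\|)\}$. It is nondecreasing in $s$, because $s'g(y/s')-sg(y/s)\ge-2(s'-s)$ for $s'\ge s$. Hence $\hat g$ is its partial minimum and is convex. Moreover,
$$
g(y/s)+s-1\le\hat g(y)\le3\|y\|, \tag{14}
$$
so $\hat g$ is $3$-Lipschitz and $\min\hat g=\min g$.

Put $r_j=(8d)^{1-j}$, $\lambda_j=\frac13(24d)^{1-j}$ and $\epsilon_j=\lambda_jr_j/d$. Start with $z_1=0$, $v_1=0$ and $f^{(0)}\equiv-1$. Given a function $g_j$ as above, set
$$
p_j(x)=v_j+\lambda_jr_j\,\hat g_j\Big(\frac{x-z_j}{r_j}\Big),\qquad f^{(j)}=\max\{f^{(j-1)},p_j\}.
$$
These functions are convex and $1$-Lipschitz. The minimum $p_j^*$ of $p_j$ is attained in the ball $\mathcal B_j$ of radius $r_j$ around $z_j$. Choose $z_{j+1}$ so that $\mathcal B_{j+1}\subset\mathcal B_j$ contains a minimizer, and set
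$$
v_{j+1}=p_j^*+\epsilon_j/2,\qquad \mathcal R_{j+1}=\{x\in\mathbb B:f^{(j)}(x)\le p_j^*+\epsilon_j\}.
$$

We check three properties. First, $f^{(j)}=p_j$ on $\mathcal B_j$, and hence $\min f^{(j)}=p_j^*$. This follows by induction, because on $\mathcal B_{j+1}$,
$$
p_j\le p_j^*+2\lambda_jr_{j+1}=p_j^*+\epsilon_j/4\le v_{j+1}-\lambda_{j+1}r_{j+1}\le p_{j+1}.
$$

Second, $f^{(j+1)}=f^{(j)}$ outside $\mathcal R_{j+1}$. Indeed, with $s=\max\{1,\|x-z_j\|/r_j\}$, the two sides of (14) give
$$
p_{j+1}(x)-p_j^*\le\frac{\epsilon_j}2+\frac{\epsilon_j}8(s+1)\le\frac{3\epsilon_j}4+\frac{f^{(j)}(x)-p_j^*}8 .
$$
The right side is less than $f^{(j)}(x)-p_j^*$ outside $\mathcal R_{j+1}$.

Third, the sets $\mathcal R_j$ are nested, since $p_{j+1}^*+\epsilon_{j+1}\le v_{j+1}+\epsilon_{j+1}\le p_j^*+\epsilon_j$.

Given the earlier levels, a query to $f^{(j)}$ can be simulated by one query to $g_j$. By (14), a query in $\mathcal R_{j+1}$ makes the simulation evaluate a $(1/d)$-minimizer of $g_j$. The simulation can return its best evaluated point, and normalizing $g_j(0)=0$ costs one more query.

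After enlarging $d_0$, the theorem of [11] therefore verifies the hypothesis of Lemma 3 with some $m\ge cd^2/\log d$. We obtain
$$
Q\ge cJd^2/\log d\qquad\text{whenever }\epsilon<\tfrac1{9d}(192d^2)^{1-J}. \tag{15}
$$

**Step 4: combination.** If $\log(1/\epsilon)\le C\log(2nd)$, use (11) and (13). Otherwise, use (12) and (15) with $J\ge c\log(1/\epsilon)/\log(2nd)$. For $d<d_0$ we have $n+d=O(n)$, so (11) and (12) suffice. Each case gives $Q\ge cU/\log^2(2nd)$. □

### A.7 Proof of Theorem 4

Write $F_z$ in the form (3), with
$$
g_i(u)=f_i(u)+\tfrac\rho2\|u-x^\circ\|^2,\qquad h_z(u)=\rho\|u-z\|^2-\tfrac\rho2\|u-x^\circ\|^2 .
$$
Both $h_z$ and $F_z$ are $\rho$-strongly convex. Use the oscillation bound $B'=B+\rho D^2+\epsilon^2/\rho$, and let $S=\lceil\log_2(96\rho B'/\epsilon^2)\rceil$. In the last epoch,
$$
\frac{\epsilon^2}{192\rho}<\Gamma\le\frac{\epsilon^2}{96\rho}.
$$
Run Algorithm 1 with $z=z_0$, and modify only this last epoch. Whenever the test in Step 3 is passed:

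- if $\rho\|x-z\|^2\le6\Gamma$, return $z$;
- otherwise set $z\leftarrow x$, keep all models $m_i$, and continue.

*Correctness.* Whenever the test is passed, (9) gives $F_z(x)\le\min_{\mathcal X}F_z+3\Gamma$. Hence $\|x-\operatorname{prox}(z)\|^2\le6\Gamma/\rho$. At termination,
$$
2\rho\|z-\operatorname{prox}(z)\|\le4\sqrt{6\rho\Gamma}\le\epsilon .
$$

*Number of moves.* For a move $w=x-z$, we have $f(x)+\rho\|w\|^2\le f(z)+3\Gamma$. Thus
$$
f(z)-f(x)\ge\tfrac\rho2\|w\|^2\ge3\Gamma. \tag{16}
$$
There are at most $\Delta/(3\Gamma)$ moves, and $\sum\rho\|w\|^2\le2\Delta$.

*Effect on the potential.* By the Brascamp–Lieb inequality [24], a density $e^{-V}$ on a convex set, with $V$ being $\beta$-strongly convex, has covariance at most $\beta^{-1}I$. This applies with $\beta=\rho/\tau$ to $\pi$ and all its exponential tilts. Integrating the resulting bound on the Hessian of the log-Laplace transform gives
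$$
\log\mathbb E_\pi e^{\langle\xi,u-x\rangle}\le\frac{\tau\|\xi\|^2}{2\rho}\qquad\text{for all }\xi\in\mathbb R^d .
$$
Since $h_z(u)-h_x(u)=\rho\|w\|^2+2\rho\langle w,u-x\rangle$, it follows that
$$
\log\mathbb E_\pi e^{(h_z-h_x)/\tau}\le\frac{3\rho\|w\|^2}\tau .
$$
The reference value $F_{\mathcal K}$ in (4) does not increase, because
$$
\min_{\mathcal K}F_x\le f(x)=F_z(x)-\rho\|w\|^2\le\min_{\mathcal K}F_z+2\Gamma-6\Gamma .
$$
All moves together therefore increase $\Lambda$ by at most $6d\Delta/\Gamma$.

Inequality (8) holds for every center. Hence there are at most $21d(S+1)+42d\Delta/\Gamma$ cutting iterations, and at most $S+1+\Delta/(3\Gamma)$ other iterations. Each costs $O(n+d)$ queries, in expectation with estimator (a) and deterministically with estimator (b). □

### A.8 Proof of Corollary 1

Apply Theorem 4 on the ball of radius $R=12\Delta/\epsilon+\epsilon/\rho$ around $z_0$, with $B=2G_0R+LR^2$. Every move has length greater than $\sqrt{6\Gamma/\rho}>\epsilon/(6\rho)$. By (16), the moves have total length at most $12\Delta/\epsilon$.

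For the returned point $z$, the point $p=\operatorname{prox}(z)$ is within $\epsilon/(2\rho)$ of $z$, so it lies in the interior of the ball. Therefore $\|\nabla f(p)\|=2\rho\|z-p\|\le\epsilon$.

Now apply Theorem 1 to $F_z$ with accuracy $\rho\epsilon^2/(2L^2)$. Strong convexity gives $\|x-p\|\le\epsilon/L$, and hence $\|\nabla f(x)\|\le2\epsilon$. The arguments of the logarithms in both runs are polynomially bounded in $G_0/\epsilon$, $L\Delta/\epsilon^2$ and $L/\rho$. □

### A.9 Auxiliary lemmas

Lemma 1 is a Grünbaum-type inequality that reduces to a classical bound for log-concave survival functions [25]. Lemma 2 is the standard annealing estimate; see [18]. We include short proofs of both.

**Lemma 1.** *Let $\pi$ have a log-concave density on $\mathcal K$, and let $\phi$ be concave and continuous. Then $\pi(\phi\ge\mathbb E_\pi\phi)\ge1/e$.*

**Proof:** Let $H(t)=\pi(\phi\ge t)$. For $\lambda\in[0,1]$, concavity gives
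$$
\{\phi\ge\lambda s+(1-\lambda)t\}\supseteq\lambda\{\phi\ge s\}+(1-\lambda)\{\phi\ge t\}.
$$
By the Prékopa–Leindler inequality, $H$ is log-concave. Also $\pi(H(\phi)\le p)\le p$ for all $p\in[0,1]$. Jensen's inequality now yields
$$
\log H(\mathbb E_\pi\phi)\ge\mathbb E_\pi\log H(\phi)\ge\int_0^1\log p\,dp=-1. \qquad\square
$$

**Lemma 2.** *Let $W$ be convex and continuous, let $\pi\propto e^{-W/\tau}$ on $\mathcal K$, and let $Y=W-\min_{\mathcal K}W$. Then $\mathbb E_\pi Y\le d\tau$ and $\mathbb E_\pi Y^2\le C(d\tau)^2$.*

**Proof:** Translate a minimizer to the origin. For $0<t<1$, we have $t\mathcal K\subset\mathcal K$ and $Y(tu)\le tY(u)$. Therefore
$$
\int_{\mathcal K}e^{-Y/\tau}\ge t^d\int_{\mathcal K}e^{-tY/\tau},
\qquad\text{that is,}\qquad
\mathbb E_\pi e^{(1-t)Y/\tau}\le t^{-d}.
$$
Jensen's inequality and the limit $t\to1$ give the first claim. Taking $t=1/2$ gives $\pi(Y\ge2\tau(d+s))\le e^{-s}$ for $s\ge0$, which implies the second. □

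**Lemma 3.** *Suppose instances $f^{(0)},f^{(1)},\dots$ and closed sets $\mathbb B=\mathcal R_1\supseteq\mathcal R_2\supseteq\cdots$ are built level by level. The choices up to level $j$ determine $f^{(j)}$ and $\mathcal R_{j+1}$, and level $j$ changes no component outside $\mathcal R_j$.*

*Assume that, for all earlier choices and every randomized method querying $f^{(j)}$, some choice at level $j$ makes its first $m$ queries avoid $\mathcal R_{j+1}$ with probability at least $1/2$.*

*Then, for every randomized method with at most $Jm/4$ queries, there is an instance $f^{(J)}$ on which its output lies outside $\mathcal R_{J+1}$ with probability at least $1/3$.*

**Proof:** Treat the output as an additional query, repeated forever, and put $H=Jm/4+1$. Let $t_j$ be the time of the first query in $\mathcal R_j$, so $t_1=1$. For a fixed seed, $t_j$ is the same on $f^{(j-1)}$ and on all later instances, since they agree outside $\mathcal R_j$.

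Choose the levels successively. Given the first $j-1$, define an auxiliary method that simulates the original one on the known $f^{(j-1)}$. From time $t_j$ onward it forwards queries to the oracle for $f^{(j)}$. If $t_j>H$, it acts arbitrarily. By assumption, level $j$ can be chosen so that the event
$$
E_j=\{t_j\le H,\ t_{j+1}<t_j+m\}
$$
has probability at most $1/2$. Later choices do not affect this event.

If the output lies in $\mathcal R_{J+1}$, then $t_{J+1}\le H$. At most $J/4$ of the increments $t_{j+1}-t_j$ can then be at least $m$, so at least $3J/4$ of the events $E_j$ occur. By Markov's inequality, this has probability at most $2/3$. □
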